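# Memory Bounds for Online Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To be $(1-\varepsilon)$-competitive on bids in $[l,h]$, the Aggregating Algorithm for Auction of Harada, Takimoto and Maruoka keeps a weight for each of $N\approx\varepsilon^{-1}\ln(h/l)$ price levels. Its design rests on the fact that the rewards of the levels are nested. We ask whether this fact lets an auction reach the same ratio while carrying fewer bits from one bidder to the next. If bids may depend on past prices, it does not. Every randomized auction then needs $\Omega(N)$ bits, whatever prices it uses and however large its additive loss. For $h\ge 2l$ and small $\varepsilon$ this is tight up to a constant factor. If the bids are fixed in advance, then in the same range $\varepsilon^{-o(1)}\ln(h/l)$ bits suffice, with additive loss $O(h/\varepsilon)$. For $T$ such bids and any fixed $\delta>0$, polylogarithmic memory gives regret $O(hT^{1/2+\delta})$, where general expert algorithms give $\tilde O(hT^{2/3})$.

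## 1 Introduction

We study the memory needed in the online auction problem of Bar-Yossef, Hildrum and Wu [1]. A seller with unlimited supply meets one bidder per trial and must fix a price before seeing the bid $m_t\in[l,h]$. A price $p$ earns $g_t(p)=p$ if $p\le m_t$, and $g_t(p)=0$ otherwise. As in the lower bounds of [12,14], we charge only for what is kept between trials.

**Definition 1 (Auction with $S$ bits).** *The auction has at most $2^S$ states. In trial $t=1,2,\ldots$ it does the following.*

1. *Toss fresh coins, and compute a price $r_t$ from $t$, the state and the coins.*
2. *Receive $m_t$ and earn $g_t(r_t)$.*
3. *Compute the next state from $t$, the state, the coins and $m_t$.*

Put $G_T=\sum_{t\le T}g_t(r_t)$, $R_T(p)=\sum_{t\le T}g_t(p)$ and $\mathrm{OPT}=\max_pR_T(p)$. The bidders are *oblivious* if the bids are fixed in advance. They are *adaptive* if $m_t$ may depend on $r_1,\ldots,r_{t-1}$ and on their own coins. They never see the state or the current price distribution. An auction is *$c$-competitive* if $E[G_T]\ge c\,E[\mathrm{OPT}]-A$ for an additive loss $A$ that is independent of $T$ and of the bidders. We write $\log$ for $\log_2$.

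Blum, Kumar, Rudra and Wu [3] and Blum and Hartline [2] treat the price levels $l,l\rho,l\rho^2,\ldots$ as experts. The latter obtain ratio $1-\varepsilon$ with $A=O((h/\varepsilon)\log(1/\varepsilon))$. Harada, Takimoto and Maruoka [8] point out that these experts are strongly dependent, since a bid that accepts one level accepts all lower ones. They build this into Vovk's Aggregating Strategy [16] and obtain the Aggregating Algorithm for Auction (AAA), which satisfies

$$E[G_T]\ge c(\alpha,B)\left(\frac{\mathrm{OPT}}{\rho}-\frac{\ln(\log_\rho(h/l)+1)}{\ln\alpha}\right)$$

for a parameter $\alpha>1$ and the set $B$ of levels. All these auctions store a number for each level and lose the factor $\rho$. So for ratio $c$ they need about

$$N=\log_{1/c}(h/l)$$

numbers or more. One may hope that the dependence among the levels allows a much better ratio for the same storage.

For $n$ unrelated experts the role of memory has been studied closely. Against an oblivious adversary, the best regret with $S\le n$ bits (at least polylogarithmically many) is $\tilde\Theta(\sqrt{nT/S})$. The lower bound is due to Srinivas, Woodruff, Xu and Zhou [14]. The upper bound is due to Peng and Rubinstein [12], who improve on Peng and Zhang [13]. Against an adaptive adversary, regret $o(T)$ takes $\tilde\Theta(\sqrt n)$ bits [12]. These lower bounds use reward vectors that no bid can produce, and structured experts are left as an open direction in [12].

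In this paper we first show that, against adaptive bidders, every $c$-competitive auction has

$$S\ge 2^{-13}c^2N-1$$

(Theorem 1). Thus, for ratios bounded away from zero, the factor $\rho=(h/l)^{1/N}$ lost by the AAA is forced on every auction with $O(N)$ bits, up to a constant in the exponent. For $h\ge2l$ and $c=1-\varepsilon\ge15/16$ we give an auction with $O(N)$ bits (Theorem 2), so no logarithmic gap remains.

We then show that adaptivity is essential. In the same range of parameters and against oblivious bidders,

$$\log(h/l)\cdot\exp O\Big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big)$$

bits give $E[G_T]\ge(1-\varepsilon)\mathrm{OPT}-O(h/\varepsilon)$ (Theorem 4). This follows from an algorithm that uses $(\log T)^{O(d)}$ bits and has regret $h(\log T)^{O(d)}T^{1/2+1/(4d)}$ on $T$ oblivious bids (Theorem 3).

The order structure of auction rewards has also been used for chaining, by Han et al. [7], and for reducing feedback, by Dai, Lin and Slivkins [5] and Zuo [17]. The resource studied in those works is not memory.

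## 2 The Lower Bound for Adaptive Bidders

We perturb an equal-revenue distribution, as Kleinberg and Leighton do [10], so that a hidden set of price levels earns a bonus. A level loses its bonus for a while once it has been used. The ideas of spoiling recent actions and of guessing the learner's state come from [12]. The special feature of an auction is that one bid carries information about only one level. The bidders can therefore afford to spoil that level too, and then nothing the auction has just observed is of use to it.

**Theorem 1.** *Let $0<c<1$ and $N=\log_{1/c}(h/l)$. If an auction with $S$ bits is $c$-competitive against adaptive bidders, then $S\ge2^{-13}c^2N-1$.*

*Proof.* Put

$$\beta=\frac{8(1-c)}{c},\qquad \mu=\frac c8,\qquad n=\lfloor\log_{1+\beta}(h/l)\rfloor,\qquad W=\Big\lfloor\frac{\mu n}{16}\Big\rfloor .$$

Bernoulli's inequality gives $1+\beta\le c^{-8}$, so $n\ge N/8-1$ and

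$$\mu W\ge\frac{c^2}{1024}\Big(\frac N8-1\Big)-\frac c8\ge2^{-13}c^2N-1 .$$

If $W=0$ we are done. So assume that $W\ge1$ and $S\le\mu W$. We show that the auction is not $c$-competitive.

*The bidders.* Let $b(i)=l(1+\beta)^i$ for $0\le i\le n$. A price in $(b(i-1),b(i)]$, where $1\le i\le n$, has *index* $i$. Other prices have no index. At the outset, each of $1,\ldots,n$ is *marked* independently with probability $\mu$. In trial $t$ the bidders draw an independent $j_t\in\{1,\ldots,n+1\}$ with

$$\Pr[j_t>i]=l/b(i)\qquad(0\le i\le n).$$

Then $\Pr[j_t=i]=\beta l/b(i)$ for $1\le i\le n$.

The trials are divided into phases of length $W$, and $T$ is a multiple of $W$. An index is *fresh* at trial $t$ if it has not occurred in an earlier trial $s$ of the same phase, either as $j_s$ or as the index of $r_s$. The bid is $m_t=b(j_t)$ if $j_t$ is marked and fresh, and $m_t=b(j_t-1)$ otherwise.

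Let $y_{t,i}$ be the indicator that $i$ is marked and fresh at trial $t$. Given the marks and the past,

$$E[g_t(b(i))]=l(1+\beta y_{t,i}).\tag{1}$$

A price with index $i$ sells exactly when $b(i)$ does, so it earns no more than $b(i)$. A price without an index earns at most $l$.

*The profit of the auction.* Fix a phase. Let $Z$ count its trials in which the index of $r_t$ is marked and fresh. For each state $\sigma$, let $Z_\sigma$ be the value that $Z$ would take if the auction began the phase in $\sigma$, with the same marks, coins and draws $j_t$.

Fix $\sigma$ and condition on the coins and draws of the phase, which are independent of the marks. Follow the run from $\sigma$, revealing the mark of an index only when the index first occurs. The bids before trial $t$, and hence $r_t$, are determined by the marks revealed so far. If the index of $r_t$ is fresh, its mark is still hidden, so it is marked with conditional probability $\mu$. Therefore

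$$E[e^{Z_\sigma}]\le(1+(e-1)\mu)^W\le e^{2\mu W}.$$

The true starting state may depend on the marks, but $Z\le\max_\sigma Z_\sigma$ always holds. By Jensen's inequality,

$$E[Z]\le\ln\sum_\sigma E[e^{Z_\sigma}]\le S+2\mu W\le3\mu W .$$

With (1), this gives

$$E[G_T]\le lT(1+3\mu\beta)=lT(4-3c).\tag{2}$$

*The best price.* The number of marked indices has mean $\mu n\ge16W$ and variance at most $\mu n$. By Chebyshev's inequality it is at least $\mu n/2\ge8W$ with probability at least $3/4$.

In the $s$th trial of a phase at most $2(s-1)$ indices are not fresh, which is fewer than $W$ on average over the phase. So when at least $8W$ indices are marked, the average of $y_{t,i}$ over all trials and all marked $i$ is at least $7/8$. By (1), some marked level then has expected profit at least $lT(1+7\beta/8)$, given the marks. In every case the price $l$ earns $lT$. Hence

$$c\,E[\mathrm{OPT}]\ge c\,lT(1+5\beta/8)=lT(5-4c).$$

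This exceeds (2) by $(1-c)lT$, which is unbounded in $T$. □

The proof compares the auction only with a price determined by the marks. So the theorem also holds under the weaker requirement that $E[G_T]\ge c\,E[R_T(p)]-A$ for each fixed $p$. It holds as well if the auction has free access to a fixed random string, since we may condition on that string.

## 3 The Counter Tree for Auction

In this section we match Theorem 1. We replace the $N$ weights by a tree of counters, most of which are very short. Randomized saturating counters are a standard device in finite-memory prediction; see [11].

A *switch* has parameters $H>0$, $0<\omega\le1$ and an integer $n\ge1$, and a state $s\in\{0,\ldots,n\}$. In each trial it receives prices $p\le q\le H$ with $q-p\le\omega q$. It outputs $q$ with probability $s/n$, and $p$ otherwise. Let $D=g_t(q)-g_t(p)$. With probability $|D|/H$ the state then moves one step in the direction of the sign of $D$, unless this would leave $\{0,\ldots,n\}$.

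**Lemma 1.** *For each of the two inputs there is a function $\psi$ of the state, with $\max\psi-\min\psi\le Hn$, such that for all states, prices and bids,*

$$E[g_t(\text{output})]\ge(1-\omega/n)\,g_t(\text{that input})+E[\Delta\psi],$$

*where $\Delta\psi$ is the change of $\psi$ in the trial.*

*Proof.* Put $\delta=\omega/n$. If $D>0$, then both prices sell and $D=q-p$. So $D_+=\max(D,0)$ satisfies $D_+/n\le\delta g_t(q)$.

Let $\varphi_0(s)=Hs(s+1)/(2n)$ and $\varphi_1(s)=\varphi_0(s)-Hs$. A step up raises $\varphi_0$ by $H(s+1)/n$, and a step down lowers it by $Hs/n$. Hence

$$E[\Delta\varphi_0]\le\frac snD+\frac{D_+}n,\qquad E[\Delta\varphi_1]\le\Big(\frac sn-1\Big)D+\frac{D_+}n .$$

These are equalities unless the move is blocked. In that case the left sides vanish and the right sides are nonnegative. The output earns $u=g_t(p)+(s/n)D$ in expectation, so

$$u\ge g_t(p)-\delta g_t(q)+E[\Delta\varphi_0],\qquad u\ge(1-\delta)g_t(q)+E[\Delta\varphi_1].$$

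For the input $q$ take $\psi=\varphi_1$. For the input $p$, add the two inequalities with weights $1-\delta$ and $\delta$, and take $\psi=(1-\delta)\varphi_0+\delta\varphi_1$. Both choices change by at most $H$ per step. □

Now we build the tree. Let $h\ge2l$ and $0<\varepsilon\le1/16$, and let $a\ge0$ be an integer with $2^a<2/\varepsilon$. Let $J\ge\log(h/l)$ be the least integer for which $J+1$ is a power of two. For $1\le i\le J$, *band* $i$ is $[2^{-i}h,2^{1-i}h]$. Each band is cut into $2^a$ *cells* of equal width. The cells are the leaves, in order, of a binary tree with a switch at every inner node.

1. The cells of a band form a complete binary tree. A node of height $k$ has $\omega=2^{k-a}$ and $n=\lceil\omega\min(k,a+1-k)^2/\varepsilon\rceil$.
2. The bands $i$ with $2^{\gamma-1}\le i<2^\gamma$ form *group* $\gamma$, and are joined by a complete binary tree. A node $k$ steps above the bands has $\omega=1$ and $n=\lceil k^2/\varepsilon\rceil$.
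3. The groups are joined by a path. Its $\gamma$th node chooses between group $\gamma$ and all cheaper groups, and has $\omega=1$ and $n=\lceil\gamma^2/\varepsilon\rceil$.

At each node, $H$ is the largest price in its subtree. In every trial each cell proposes a price inside itself, and the auction posts the output of the root.

**Lemma 2.** *Let $G_T^C$ be the total profit of the proposals of cell $C$. Against adaptive bidders, every cell satisfies*

$$E[G_T]\ge(1-7\varepsilon)E[G_T^C]-O(h/\varepsilon).$$

*The switches use $O(J2^a\log(1/\varepsilon))$ bits. If $2^a\ge1/\varepsilon$, they use $O(J/\varepsilon)$ bits.*

*Proof.* On the path from the root to $C$ we have $\sum\omega/n\le4\varepsilon\sum_{k\ge1}k^{-2}<7\varepsilon$. Apply Lemma 1 along this path. Given the past and the bid, we get

$$E[g_t(r_t)]\ge(1-7\varepsilon)E[g_t(\text{proposal of }C)]+E[\Delta\Psi_C],\tag{3}$$

where $\Psi_C$ is a sum of the functions $\psi$ on the path with coefficients in $[0,1]$. The largest price in group $\gamma$ is $H_\gamma=2^{1-2^{\gamma-1}}h$. So $\Psi_C$ varies by at most

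$$\sum_{\gamma\ge1}\gamma H_\gamma\lceil\gamma^2/\varepsilon\rceil+h\sum_{i=1}^a\lceil2^{1-i}i^2/\varepsilon\rceil=O(h/\varepsilon).$$

Summing (3) over $t$ proves the first claim.

The switches of the second kind use $\sum_kJ2^{-k}O(\log(k/\varepsilon))=O(J\log(1/\varepsilon))$ bits, and the same bound covers the third kind. A switch of the first kind uses $O(\log(1/\varepsilon))$ bits. If $2^a\ge1/\varepsilon$, such a switch at height $k$ has $n\le2^kk^2$, so a band uses only $\sum_k2^{a-k}O(k)=O(1/\varepsilon)$ bits. □

**Theorem 2.** *Let $h\ge2l$ and $0<\varepsilon\le1/16$. There is an auction with $O(\varepsilon^{-1}\log(h/l))$ bits that is $(1-\varepsilon)$-competitive against adaptive bidders. For every fixed $p\in[l,h]$ it satisfies $E[G_T]\ge(1-\varepsilon)E[R_T(p)]-O(h/\varepsilon)$.*

*Proof.* Take $1/\varepsilon\le2^a<2/\varepsilon$, and let each cell always propose its left end. If $C$ contains $p$, then $G_T^C\ge(1-\varepsilon)R_T(p)$. So Lemma 2 gives the second claim with $8\varepsilon$ in place of $\varepsilon$.

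By (3), the process $(1-7\varepsilon)G_t^C-G_t+\Psi_C$ is a supermartingale with bounded increments. Azuma's inequality and a union bound over the cells give

$$(1-8\varepsilon)E[\mathrm{OPT}]-E[G_T]\le A_1\sqrt T\le\varepsilon lT+A_2,$$

where $A_1$ and $A_2$ depend only on $l$, $h$ and $\varepsilon$. Since $\mathrm{OPT}\ge lT$, the auction is $(1-9\varepsilon)$-competitive. Finally replace $\varepsilon$ by $\varepsilon/9$. □

## 4 Two Strategies for Aggregating with Little Memory

From now on the bidders are oblivious. We scale prices into $[0,1]$ and allow arbitrary nonnegative bids. For a distribution $P$ of prices, $g_t(P)$ denotes its expected profit. Fix a power of two $T\ge4$ and an integer $\Lambda\ge4$, and put $\lambda=\log T+2$.

Our first tool adds a challenger to a base strategy at almost no risk, in the spirit of [6,9]. Two prices at distance $w$ may differ in profit by nearly $1$, yet we need a cost that shrinks with $w$. We get it by the equalizing method behind the AAA [8, Theorem 2]. On the one outcome that separates the two prices, we make the gain equal to the change of a potential.

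**Lemma 3 (Mixer).** *Suppose that in each of $\tau\le T$ trials we receive a base $P_t$ and a challenger $Q_t$, finite distributions on an interval of width $w$. There is a rule with $O(\log T)$ bits that deterministically computes distributions $O_t$, each supported on the supports of $P_t$ and $Q_t$, such that*

$$\sum_tg_t(O_t)\ge\sum_tg_t(P_t)-2Te^{-\Lambda},\tag{4}$$

$$\sum_tg_t(O_t)\ge\sum_tg_t(Q_t)-2\Lambda(1+\sqrt{w\tau}).\tag{5}$$

*Proof.* Let $\eta=1/(1+\sqrt{w\tau})$ and $\Phi(z)=\eta^{-1}\ln(1+e^{\eta z-\Lambda})$. This function is convex, $0<\Phi'<1$, and $\ln\Phi'$ is $\eta$-Lipschitz.

The rule stores a number $z$, initially $0$. In each trial put $y=z-3\eta w$. For prices $p$ and $q$ define

$$D^*=\mathrm{sign}(p-q)\min(p,q),\qquad\pi=\int_0^1\Phi'(y+uD^*)\,du .$$

Let $O_t$ be the law of the price obtained by drawing $p\sim P_t$ and $q\sim Q_t$ independently, and taking $q$ with probability $\pi$ and $p$ otherwise. After the bid, replace $z$ by $y+g_t(Q_t)-g_t(P_t)$, rounded down to a multiple of $1/T$. Then $|z|\le5T$ throughout, which gives the memory bound.

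The difference $D=g_t(q)-g_t(p)$ is $0$, $D^*$ or $q-p$, according to whether neither, one or both of the prices sell. We claim that

$$\pi D\ge\Phi(y+D)-\Phi(z).\tag{6}$$

In the first two cases $\pi D=\Phi(y+D)-\Phi(y)$, and (6) follows from $y\le z$. In the third case $|D|\le w$. On $[y-1,y+1]$ the values of $\Phi'$ differ by at most $(e^\eta-e^{-\eta})\Phi'(y)\le3\eta\Phi'(y)$. Hence, using convexity in the last step,

$$\Phi(y+D)-\Phi(y)-\pi D\le3\eta w\,\Phi'(y)\le\Phi(z)-\Phi(y).$$

This proves (6).

Average (6) over $p$ and $q$. By Jensen's inequality, $g_t(O_t)-g_t(P_t)$ is at least the change of $\Phi(z)$ in the trial. So the total gain over the base is at least $\Phi(z_{\rm end})-\Phi(0)$. We have

$$\Phi(0)\le e^{-\Lambda}/\eta\le2Te^{-\Lambda},\qquad\Phi(z)\ge\max(0,z-\Lambda/\eta),$$

which gives (4). Moreover $z_{\rm end}\ge\sum_t(g_t(Q_t)-g_t(P_t))-3\eta w\tau-1$, and $3\eta w\tau+1\le3/\eta$. So the loss to the challenger is at most $(\Lambda+4)/\eta$, which gives (5). □

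Our second tool decides which challengers to keep. Consider a game with at most $T$ *blocks* and $M$ *labels*. A table, fixed in advance, says which labels *hit* in which blocks. We keep a *pool* of tokens, each with a label and a score. The *rank* of a token is $\lfloor\log(\text{score})\rfloor$, or $-1$ if its score is $0$. In each block the following happens.

1. A token with an independent uniform label and score $0$ joins the pool.
2. Every token whose label hits gains one point. If there is such a token, the block is *won*.
3. We remove, simultaneously, every token with score $0$ and every token that has the same rank as a younger token.

The remaining ranks are distinct, so the pool never holds more than $\lambda$ tokens. As in [12,13], we analyze it by asking what would have happened if the best label had been drawn. Our removal rule makes this easy, because no token is affected by an older one.

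**Lemma 4 (Pool).** *Fix a label that hits in $F$ blocks, and let $V$ be the number of blocks won. With probability at least $1-e^{-\Lambda}$ we have $F\le4\lambda V+2M\Lambda$.*

*Proof.* Let the label hit in blocks $b_1<\cdots<b_F$. *Ghost* $i$ is an imaginary token with this label that joins in block $b_i$. It is subject to removal by the real tokens that join later, and it affects nothing. Call it *safe* if it is never removed. This event depends only on the labels drawn after block $b_i$.

First we count the unsafe ghosts. A ghost has rank $0$ before any younger token joins. Ranks never fall, and they rise by at most one per block. So a ghost outranks all younger tokens until it is removed. If it is removed at rank $k$, then some real token has just reached score $2^k$.

The ghosts present in a block have distinct scores, so at most $2^k$ of them have rank $k$. Thus a real token with final score $s$ removes at most $\sum_{2^k\le s}2^k\le2s$ ghosts. The final scores of the real tokens sum to at most $\lambda V$. Hence at most $2\lambda V$ ghosts are unsafe.

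Next reveal the drawn labels from the last block to the first. We learn whether ghost $i$ is safe before we see the label drawn in $b_i$, which is our label with probability $1/M$. So, except with probability $(1-1/M)^{M\Lambda}\le e^{-\Lambda}$, one of the following holds.

- Fewer than $M\Lambda$ of the ghosts $i\le\lceil F/2\rceil$ are safe. Then $F/2\le M\Lambda+2\lambda V$.
- Our label is drawn in $b_i$ for some safe ghost $i\le\lceil F/2\rceil$. This real token is never removed, so $V\ge F-i+1\ge F/2$.

Both cases give the claim. □

## 5 The Recursive Algorithm for Auction

We now combine the two tools into an algorithm, which we call the RAA. Fix an interval of width $w$ in $[0,1]$, a depth $d\ge1$ and a power of two $M\ge2$. This interval has *level* $d$. An interval of level $j\ge1$ is cut into $M$ equal half-open *children* of level $j-1$, so level $j$ has width $w_j=wM^{j-d}$. The *grid prices* are the left ends of the intervals of level $0$. Put

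$$U=66\lambda^4T,\qquad\Lambda=\lceil(d+2)\ln U\rceil,\qquad K=29\lambda\Lambda,$$

$$f_j(\tau)=K^{j+1}\big(\sqrt{Mw_j\tau}+M^j\big).$$

Let $I$ have level $j$, and let $\tau\le T$ be a power of two. The call $\mathrm{RAA}(I,\tau)$ outputs a distribution on $I$ in each of $\tau$ consecutive trials. If $j=0$ or $\tau<M$, it always outputs the left end of $I$.

Otherwise let $2^\kappa=\tau/M$, and put $\theta_k=f_{j-1}(2^k)$ for $0\le k\le\kappa$. The call consists of a chain of *layers*, all active in every trial. The first layer receives the left end of $I$, each later layer receives the output of the preceding one, and the last gives the output of the call. The chain has $33\lambda^2$ *stages*. Each stage consists of layers of types $\kappa,\kappa-1,\ldots,0$, in this order.

A layer of type $k$ cuts the $\tau$ trials into blocks of length $2^k$. It keeps its own pool, whose labels are the children of $I$. In each block, for each distinct label $C$ in the pool, it does the following.

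1. It starts a new call $\mathrm{RAA}(C,2^k)$ with independent coins.
2. It starts a new mixer, for width $w_j$ and length $2^k$, with that call as challenger.
3. It adds up the expected profit of that call minus that of the layer's input, rounding each term down to a multiple of $1/T$. The label $C$ *hits* if the sum over the block is at least $2\theta_k$.

The mixers of a layer are connected in series. The base of the first is the layer's input, the base of each later one is the output of the one before, and the last gives the layer's output.

The auction runs $\mathrm{RAA}$ on the whole interval with $\tau=T$, and draws its price from the resulting distribution. The drawn price has no effect on the state.

## 6 The Performance Bound of the RAA

We show that each stage removes a fraction $\Omega(1/\lambda)$ of the excess regret. A similar use of successive online learners appears in the greedy method of Streeter and Golovin [15].

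**Lemma 5.** *Let $I$ have level $j$. Fix the bids and a grid price $x\in I$. With probability at least $1-U^je^{-\Lambda}$, the outputs $O_t$ of $\mathrm{RAA}(I,\tau)$ satisfy*

$$\sum_t\big(g_t(x)-g_t(O_t)\big)\le f_j(\tau).$$

*Proof.* We use induction on $j$. For $j=0$ the sum is zero. For $j\ge1$ and $\tau<M$ it is less than $M\le f_j(\tau)$. In the remaining case let $C^*$ be the child that contains $x$.

*The good event.* Assign independent coins to the call on every child, in every block of every layer, whether or not the call is made. This defines a full table of hits for each layer. The table depends only on the bids, the earlier layers and these coins. It is therefore independent of the labels drawn by the layer, and Lemma 4 applies.

We assume that in every layer the conclusion of Lemma 4 holds for $C^*$. We also assume that every call $\mathrm{RAA}(C^*,2^k)$, made or not, loses at most $\theta_k$ to $x$. These assumptions fail with probability at most

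$$33\lambda^3\big(e^{-\Lambda}+TU^{j-1}e^{-\Lambda}\big)\le U^je^{-\Lambda}.$$

The layers of the present call start at most $33\lambda^4T$ mixers. So the error terms in (4) for all these mixers sum to at most $UTe^{-\Lambda}\le1$.

*The gain of a stage.* Fix a stage. Let $\Delta$ and $\Delta'$ be the total regrets to $x$ of its input and its output, and let $V_k$ be the number of blocks won by its layer of type $k$. In such a block some challenger beats the layer's input by at least $2\theta_k$. The loss in (5) is at most

$$2\Lambda\big(1+\sqrt{w_j2^k}\big)\le K^j\big(\sqrt{w_j2^k}+M^{j-1}\big)=\theta_k .$$

Use (5) for the mixer of that challenger and (4) for all other mixers. This gives

$$\Delta-\Delta'\ge\sum_k\theta_kV_k-1.\tag{7}$$

*The regret after the stage.* For a block $b$ of length $2^k$, write $\theta(b)=\theta_k$, and let $\mathrm{reg}(b)$ be the regret to $x$ of the stage's output on $b$. Call $b$ *heavy* if $\mathrm{reg}(b)\ge4\theta_k$, and let $F_k$ be the number of heavy blocks of length $2^k$.

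The block $b$ is a union of whole blocks for each of the layers of types $k,\ldots,0$. By (4), the stage's output earns on $b$ at least as much as the input of layer $k$, less $1$. So if $b$ is heavy, the call on $C^*$ beats that input by at least $3\theta_k-1$. After rounding, at least $3\theta_k-2\ge2\theta_k$ remains. Thus $C^*$ hits in every heavy block, and

$$F_k\le4\lambda V_k+2M\Lambda.\tag{8}$$

Next we claim that every block $b$ satisfies

$$\mathrm{reg}(b)\le4\theta(b)+8\sum_{b'\subseteq b,\ b'\text{ heavy}}\theta(b').\tag{9}$$

This is clear if $b$ is not heavy, and a block of length $1$ is never heavy. If $b$ is heavy and has length $2^k$, add (9) for its two halves. Their leading terms sum to $8\theta_{k-1}\le8\theta_k$, which is covered by the term $b'=b$. So (9) follows by induction on $k$.

Sum (9) over the $M$ blocks of length $2^\kappa$, and then use (8) and (7). With $B=28\lambda\Lambda M\theta_\kappa$ we obtain

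$$\begin{aligned}\Delta'&\le4M\theta_\kappa+8\sum_k\theta_kF_k\\&\le32\lambda(\Delta-\Delta'+1)+20\lambda\Lambda M\theta_\kappa\\&\le32\lambda(\Delta-\Delta')+B.\end{aligned}$$

Equivalently,

$$\Delta'-B\le\frac{32\lambda}{32\lambda+1}(\Delta-B).$$

The regret before the first stage is at most $T$. After $33\lambda^2$ stages it is therefore at most

$$B+Te^{-\lambda}\le B+1\le KM\theta_\kappa=f_j(\tau).\qquad\square$$

**Theorem 3.** *Let $T\ge4$ be a power of two, let $1\le d\le\log T$ be an integer, and let $I\subseteq[0,1]$ be an interval of width $w\ge1/T$. There is an auction with $(\log T)^{O(d)}$ bits and prices in $I$ whose expected regret to every price in $I$, on every fixed sequence of at most $T$ bids, is at most*

$$(\log T)^{O(d)}\,(wT)^{\frac12+\frac1{4d}} .$$

*Proof.* Pad a shorter sequence with zero bids, on which no price earns anything. Run the RAA with the least power of two $M\ge2$ such that $M^d\ge\sqrt{wT}$. Then $M\le2(wT)^{1/(2d)}$ and $K=O(\log^3T)$.

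Rounding a price down to the grid loses at most $wT/M^d\le\sqrt{wT}$ in total. Lemma 5 fails with probability at most $U^de^{-\Lambda}\le1/T$. So the expected regret is at most $f_d(T)+\sqrt{wT}+1$, which is within the stated bound.

At any time a call holds at most $33\lambda^4$ tokens. Each needs $O(\log T)$ bits for its label, score, sum and mixer, together with one call of the next lower level. One clock locates the trial within all blocks. The total is $O((33\lambda^4)^d\log T)$ bits. □

We return to bids in $[l,h]$ and an unknown number of bidders.

**Theorem 4.** *Let $h\ge2l$ and $0<\varepsilon\le1/16$. There is an auction with*

$$\log(h/l)\cdot\exp O\Big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big)$$

*bits such that $E[G_T]\ge(1-\varepsilon)\mathrm{OPT}-O(h/\varepsilon)$ for every $T$ and all oblivious bidders.*

*Proof.* By Theorem 2 we may assume that $\varepsilon$ is below a small absolute constant. Let $T_0$ be the power of two in $[\varepsilon^{-2},2\varepsilon^{-2})$, and let $d=\lceil\sqrt{\log T_0/\log\log T_0}\,\rceil$. With horizon $T_0$, the auction of Theorem 3 has at most $\Gamma$ bits and regret at most $\Gamma\sqrt{wT_0}$, where

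$$\Gamma=\exp O\Big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$

Use the tree of Section 3 with $\Gamma^2\le2^a<2\Gamma^2$. For small $\varepsilon$ we have $2^a<1/\varepsilon$.

After division by $2v$, a cell of a band $[v,2v]$ has width $w=2^{-a-1}\ge1/T_0$. Let the cell take its proposals from the auction of Theorem 3. Bids below $v$ earn nothing for any price in the band, and they do not advance that auction. It is restarted after every $T_0$ bids of value at least $v$. Each run has expected regret at most $2v\sqrt{T_0}\le2\varepsilon vT_0$.

Consider the cell $C$ that contains the best price, and let $u$ be the number of bids of value at least $v$. There are at most $u/T_0+1$ runs, and $vu\le\mathrm{OPT}$. So

$$E[G_T^C]\ge(1-2\varepsilon)\mathrm{OPT}-O(h/\varepsilon).$$

Lemma 2 now gives the profit bound with $9\varepsilon$ in place of $\varepsilon$, using $O(J2^a(\Gamma+\log(1/\varepsilon)))$ bits. Replace $\varepsilon$ by $\varepsilon/9$. □

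## 7 Comparisons of the Memory Bounds

Fix $h/l\ge2$ and let $\varepsilon\to0$, so that ratio $1-\varepsilon$ corresponds to $N=\Theta(1/\varepsilon)$ price levels.

| Bidders | Hedge [3] and the AAA [8] | This paper |
|---|---|---|
| adaptive | $\Theta(N)$ weights | $\Theta(N)$ bits, necessary and sufficient |
| oblivious | $\Theta(N)$ weights | $N^{o(1)}$ bits suffice |

For adaptive bidders, the lower bound of [12] for $n$ experts and average regret $\delta$ is about $\sqrt{n/\delta}$ bits. Encoding these experts as bonuses of $n$ price levels divides their regret by about $n$, so that route would give only about $\sqrt N$ bits. Theorem 1 gives the true order.

For oblivious bidders, the saving is not paid for in the additive loss, which cannot be $o(h/\varepsilon)$ even with unlimited memory (see [4, Section 1.3]). It comes from the dependence observed in [8]. For $N$ unrelated experts, average regret $O(\varepsilon)$ after $\varepsilon^{-2}$ trials requires $\Omega(N)$ bits [14]. Similarly, the algorithm of [12] on $n$ equally spaced prices in $[0,1]$ has regret $\tilde O(\sqrt{nT}+T/n)$ with polylogarithmic memory, which is $\tilde O(T^{2/3})$ for the best $n$. Theorem 3 brings this exponent arbitrarily close to $1/2$.

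We have not determined the right dependence on $c$ in Theorem 1 as $c\to0$. We also do not know whether polylogarithmic memory allows regret $\tilde O(\sqrt T)$ against oblivious bidders.

## References

1. Z. Bar-Yossef, K. Hildrum and F. Wu. Incentive-compatible online auctions for digital goods. *Proc. 13th SODA*, 964–970, 2002.
2. A. Blum and J. D. Hartline. Near-optimal online auctions. *Proc. 16th SODA*, 1156–1163, 2005.
3. A. Blum, V. Kumar, A. Rudra and F. Wu. Online learning in online auctions. *Proc. 14th SODA*, 2003.
4. S. Bubeck, N. R. Devanur, Z. Huang and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.
5. Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
6. E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Proc. 20th COLT*, 2007.
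7. Y. Han, Z. Zhou, A. Flores, E. Ordentlich and T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568, 2020.
8. S. Harada, E. Takimoto and A. Maruoka. Aggregating strategy for online auctions. *Proc. COCOON 2006*, LNCS 4112, 33–41, 2006.
9. M. Kapralov and R. Panigrahy. Prediction strategies without loss. *Proc. NIPS*, 2011.
10. R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *Proc. 44th FOCS*, 2003.
11. E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Trans. Inform. Theory*, 50(7), 2004.
12. B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *Proc. 64th FOCS*, 2023. arXiv:2303.01673.
13. B. Peng and F. Zhang. Online prediction in sub-linear space. *Proc. SODA*, 2023. arXiv:2207.07974.
14. V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. *Proc. 54th STOC*, 2022. arXiv:2204.09837.
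15. M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *Proc. NIPS*, 2008.
16. V. Vovk. A game of prediction with expert advice. *JCSS*, 56(2):153–173, 1998.
17. S. Zuo. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629, 2026.
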